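# A Short Convergence Proof for Clustered Byzantine-Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SHARE, due to Velicheti, Xia and Koyejo, averages client updates securely inside clusters and then aggregates the cluster averages robustly. Its main theorem is a convergence rate for distance-based aggregators. We show that this theorem is false as printed, whatever the learning rates, and we give a short, self-contained proof of a corrected version. The key idea is to apply the aggregator's guarantee also to the round in which nobody attacks. A round of SHARE is then a perturbed step of minibatch SGD, and the random clustering needs no analysis. The corrected theorem has a different coefficient on the aggregation error and uses a random stopping time. Counterexamples show why both changes are needed.

## 1 Introduction

Federated learning has to protect clients from a curious server, and the model from malicious clients. SHARE [1] does both by showing the server only cluster averages, which are then passed to a robust aggregator. Its main guarantee [1, Theorem 3] bounds the expected squared gradient norm by five terms. Three come from Federated Averaging (FedAvg), one from the error of the aggregator, and one from the random clustering.

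The argument in [1] compares one round of SHARE with one round of benign averaging, and then refers to the FedAvg analysis of [2]. That analysis does not apply directly, because the points being compared already carry the aggregation errors of all earlier rounds. This gap cannot be closed, since the printed statement has a one-dimensional counterexample.

**Summary of contributions:** We prove a corrected theorem (Theorem 2) for the same algorithm, objective and adversary. The proof consists of a triangle inequality, a drift bound without recursion, and one descent step. It quotes no outside result. It does not establish the printed statement, from which our theorem differs in three ways.

1. The coefficient of the aggregation error involves the heterogeneity and the smoothness of the local losses. We assume local smoothness explicitly, whereas [1] uses it through [2]. Proposition 3 shows that neither dependence can be removed.
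2. The stopping criterion, which [1] leaves open, is a uniformly random round. Proposition 4 shows that our bound fails for the last iterate.
3. The noise term has $\sqrt L$ in place of $L$. This is stronger for $L\ge1$ and weaker for $L<1$.

In other respects the result is stronger than the printed one. The clustering term, the $T^{-2/3}$ term and the factor $B^2$ in the $1/T$ term all disappear. No bound on the variance across client updates is needed, and the clusters may be chosen adversarially.

## 2 Related Work

**Local updates.** Karimireddy et al. [2] analyze FedAvg under $(G,B)$-bounded gradient dissimilarity. We borrow their idea of pairing a small local learning rate with a large global one. Client drift is usually bounded, as in [2], by unrolling a weighted recursion for squared distances. We instead take a maximum and absorb it, as in the classical a priori estimate for differential equations.

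**Inexact gradients.** Our descent step is the standard one for biased SGD [3], and random stopping is due to Ghadimi and Lan [4]. Gaucher et al. [5] develop Byzantine-robust optimization systematically as optimization with inexact gradients. Drori and Shamir [6] show that the last iterate of non-convex SGD has no worst-case guarantee. Their instance is chosen after the step sizes. In [1] the step sizes may depend on the instance, so we need a separate example.

**Robust aggregation.** Comparing executions that a server cannot distinguish is a standard way to prove necessary conditions for robustness [7]. Lemma 1 uses such a comparison for an upper bound. The same reasoning shows that no fault-tolerant rule stays within a fixed distance of the honest mean on all inputs [8]. Random clustering is analyzed, under the name bucketing, in [9].

Apart from [1], the closest work is that of Allouah et al. [10], who prove convergence of robust FedAvg with local steps and client subsampling. They minimize the average honest loss, use no clusters, and bound the aggregator's error relative to the spread of its honest inputs. We keep the setting of [1], where the objective includes all clients and the error bound is additive.

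## 3 Problem Formulation

The objective is $F=\frac1n\sum_{i\in[n]}f_i$ on $\mathbb R^d$, where $f_i$ is the expected loss of client $i$. Appendix A collects the notation. The threat models are those of [1].

- *Privacy:* the server follows the protocol but inspects whatever it receives. For convergence, all that matters is that it receives cluster averages.
- *Robustness:* a fixed, unknown set of $q$ clients may collude and submit arbitrary vectors.

## 4 Methodology

The $n=cm$ clients form $c>q$ clusters of size $m$. We write the algorithm with averages. Using sums only rescales $\eta$ and the aggregation error.

> **Algorithm 1** (SHARE [1], with random stopping). Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, independently of everything else. In each round $t<\tau$:
>
> 1. Each honest client $i$ sets $y_{i,0}=x^t$, takes $K$ steps $y_{i,k+1}=y_{i,k}-\eta_l(\nabla f_i(y_{i,k})+\xi_{i,k})$, and submits $\Delta_i=y_{i,K}-x^t$.
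> 2. For $r=1,\dots,R$, the server partitions the clients into clusters, obtains the $c$ cluster averages, and applies $\mathrm{RobustAggr}$ to get $g^r$.
> 3. The server sets $x^{t+1}=x^t+\frac\eta R\sum_r g^r$.
>
> Return $x^\tau$.

For the analysis we let the iteration run until round $T$. We also define $y_{i,k}$ and $\Delta_i$ for the Byzantine clients, as the values they would obtain by following step 1. The averages of the $\Delta_i$ over the clusters of a partition are called its *ideal inputs*. For every partition, the ideal inputs have mean $\bar\Delta=\frac1n\sum_i\Delta_i$.

## 5 Theory

All proofs are in Appendix B.

### 5.1 Exactness

For $v=(v_1,\dots,v_c)$ and $C\subseteq[c]$, let $\bar v_C$ be the mean of the $v_j$ with $j\in C$. The error of the aggregator at $v$ is

$$
\varepsilon(v)=\sup\big\{\|\mathrm{RobustAggr}(v')-\bar v_C\| \;:\; |C|\ge c-q,\ \ v'_j=v_j\text{ for all }j\in C\big\}.
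$$

Up to this error, SHARE reproduces attack-free FedAvg.

**Lemma 1.** *For every partition and every attack, $\|g^r-\bar\Delta\|\le3\varepsilon(v)$, where $v$ is the list of ideal inputs of that partition.*

### 5.2 Convergence Analysis

**Definition 5.1** (Gradient dissimilarity). The losses have $(G,B)$-bounded dissimilarity, with $B\ge1$, if $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla F(x)\|^2$ for all $x$.

**Definition 5.2** (Gradient noise). The noise has variance at most $\sigma^2$ if each $\xi_{i,k}$, given everything drawn before it, has mean zero and second moment at most $\sigma^2$.

#### 5.2.1 Convergence Rates

**Assumption 5.1.** $F$ has a minimizer $x^*$. We write $D=F(x^0)-F(x^*)$ and exclude the trivial case $D=0$.

**Assumption 5.2.** For all $x,y$ we have $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$. Each $\nabla f_i$ is $\Lambda$-Lipschitz.

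**Assumption 5.3.** The ideal inputs $v$ of each partition used in the run satisfy $\mathbb E\,\varepsilon(v)^2\le V^2$.

The aggregator hypothesis of [1] says that $\varepsilon(v)=\mathcal O(V_2)$ for all $v$ when $q$ is below the tolerance threshold. It therefore implies Assumption 5.3 with $V=\mathcal O(V_2)$. The proof in [1] reads it as $V^2=\mathcal O(V_2)$, and our counterexample covers both readings.

We restrict the hypothesis to the inputs of the run so that actual aggregators can satisfy it. For example, take the coordinate-wise median with $q<c/2$. In each coordinate, its output and $\bar v_C$ both lie in the range of the $v_j$, so $\varepsilon(v)^2\le2\sum_j\|v_j-\bar v_{[c]}\|^2$.

Theorem 3 of [1] claims that, for some $\eta$ and $\eta_l$,

$$
\mathbb E\|\nabla F(x^T)\|^2\le\mathcal O\!\left(\frac{LM\sqrt D}{\sqrt{TKn}}+\frac{D^{2/3}(LG^2)^{1/3}}{(T+1)^{2/3}}+\frac{B^2LD}{T}+L^2V_2+Q\right),\tag{P}
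$$

where

$$
M^2=\sigma^2\Big(1+\frac n{\eta^2}\Big),\qquad Q=\frac{\sigma_g^2}{bm}\cdot\frac{n-q-bm}{R(n-q)-1}.
$$

Here $\sigma_g^2$ bounds the variance across client updates, and $b\le(n-q)/m$ is the number of cluster updates retained. The corrected statement is as follows.

**Theorem 2.** *Let Assumptions 5.1–5.3 hold, with $(G,B)$-bounded dissimilarity and noise variance at most $\sigma^2$. Put $s=K\eta_l$, $\gamma=\eta s$ and $H^2=G^2+\sigma^2/K$. If $0<s\le\frac1{6\Lambda B}$ and $0<\gamma\le\frac1{2L}$, then*

$$
\mathbb E\|\nabla F(x^\tau)\|^2\le\frac{4D}{\gamma T}+\frac{4L\gamma\sigma^2}{Kn}+32\Lambda^2H^2s^2+\frac{36V^2}{s^2}.\tag{1}
$$

*In particular, if $V$ does not depend on the learning rates, there are $\eta,\eta_l$ for which, with an absolute constant,*

$$
\mathbb E\|\nabla F(x^\tau)\|^2\le\mathcal O\!\left(\frac{\sigma\sqrt{LD}}{\sqrt{TKn}}+\frac{LD}T+\Lambda HV+\Lambda^2B^2V^2\right).\tag{2}
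$$

**Remark** (What survives of (P)). Let $L\ge1$. The first two terms of (2) are at most the first and third terms of (P). If $V=\mathcal O(V_2)$ and $V_2\le1$, the other two are $\mathcal O(V_2)$. So (P) holds for $x^\tau$ once the constant in front of $V_2$ may depend on $\Lambda$, $H$ and $B$.

It holds for $x^\tau$ with an absolute constant if the aggregation error is measured per unit of local step, meaning that $V^2=\mathcal O(s^2V_2)$ for all small $s$. To see this, choose $\gamma$ as for (2) and take $s$ small in (1).

### 5.3 Necessity of the Corrections

**Proposition 3.** *Let $p\ge2$ and $\ell\ge1$. There is an instance with $F(x)=\frac12(x+1)^2$, $n=K=b=2$, $m=1$, $q=\sigma=0$ and*

$$
G^2=2(p+1)^2,\qquad B^2=3,\qquad\Lambda=\ell+2,\qquad\sup_v\varepsilon(v)\le V=\frac4{\ell(p-1)},
$$

*on which $|F'(x^t)|=1$ for all $t$, all $R$ and all $\eta,\eta_l>0$.*

On this instance $Q=0$, so the right side of (P) tends to $\mathcal O(V_2)$ as $T\to\infty$. Letting $p\to\infty$ with $\ell=1$ refutes (P), although all local losses are $3$-smooth. Letting $\ell\to\infty$ with $p=2$ refutes it even if its constant may depend on $F$, $G$ and $B$. Throughout the family, $\Lambda HV+\Lambda^2B^2V^2=\mathcal O(1)$, so these instances attain the non-vanishing part of (2) up to a constant factor.

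**Proposition 4.** *For every large $T$ there is an instance on which the right side of (2) is $\mathcal O(1/T)$, while $\|\nabla F(x^T)\|^2\ge1/(16\sqrt T)$ almost surely for all $\eta,\eta_l>0$.*

## 6 Discussion and Conclusion

Under the aggregator hypothesis of [1], clustering and reclustering enter the convergence bound only through $V$. The two learning rates then have separate roles: $\gamma$ balances progress against noise, and $s$ balances drift against aggregation error. The second balance produces the term $\Lambda HV$, which is missing from (P). Appendix C shows that the same proof recovers the clustering term $Q$ when the aggregator's guarantee is known only for the attack that actually occurs. The separate Zeno++ theorem of [1] is not treated here.

# Appendix

## A Notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ q$ | clients, Byzantine clients | $\eta_l,\ \eta$ | local and global learning rates |
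| $c,\ m$ | number and size of clusters | $s,\ \gamma$ | $K\eta_l$ and $K\eta_l\eta$ |
| $T,\ R,\ K$ | rounds, reclusterings, local steps | $L,\ \Lambda$ | smoothness of $F$ and of the $f_i$ |
| $D,\ V$ | initial gap, aggregation error | $H^2$ | $G^2+\sigma^2/K$ |

## B Proofs

### B.1 Exactness

*Proof of Lemma 1.* Let $v'$ be the inputs that the server receives, and let $C$ be the set of clusters with no Byzantine member. Then $|C|\ge c-q$, and $v'$ agrees with $v$ on $C$. Since $\bar\Delta=\bar v_{[c]}$,

$$
\|g^r-\bar\Delta\|\le\|\mathrm{RobustAggr}(v')-\bar v_C\|+\|\bar v_C-\mathrm{RobustAggr}(v)\|+\|\mathrm{RobustAggr}(v)-\bar v_{[c]}\|.
$$

The pairs $(v',C)$, $(v,C)$ and $(v,[c])$ are all admissible in the definition of $\varepsilon(v)$, so each term is at most $\varepsilon(v)$. ∎

### B.2 Convergence

*Proof of Theorem 2.* All iterates have finite second moments. This follows by induction from the Lipschitz gradients, the noise bound, Lemma 1 and Assumption 5.3. By Definition 5.2, distinct noise vectors are orthogonal in expectation.

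Fix a round, and write $x=x^t$ and $h=\nabla F(x)$. Define the noise, the drift and the aggregation error by

$$
w=\frac1{Kn}\sum_{i,k}\xi_{i,k},\qquad
\beta=\frac1{Kn}\sum_{i,k}\big(\nabla f_i(y_{i,k})-\nabla f_i(x)\big),\qquad
\alpha=\frac1R\sum_r(g^r-\bar\Delta),
$$

where $i\in[n]$ and $0\le k<K$. Then $\bar\Delta=-s(h+\beta+w)$, and so

$$
x^{t+1}=x-\gamma(h+e+w),\qquad e=\beta-\alpha/s.\tag{3}
$$

The noise satisfies $\mathbb E\langle h,w\rangle=0$ and $\mathbb E\|w\|^2\le\sigma^2/(Kn)$. Lemma 1 and convexity give $\mathbb E\|\alpha\|^2\le9V^2$.

**Drift.** For a family $u=(u_i)_{i\in[n]}$ of random vectors, use the norm $\|u\|_*=(\frac1n\sum_i\mathbb E\|u_i\|^2)^{1/2}$. Put $\delta=\max_{k<K}\|(y_{i,k}-x)_i\|_*$ and $A^2=G^2+B^2\mathbb E\|h\|^2$. The triangle inequality for $\|\cdot\|_*$, applied to

$$
x-y_{i,k}=\eta_l\,k\,\nabla f_i(x)+\eta_l\sum_{j<k}\big(\nabla f_i(y_{i,j})-\nabla f_i(x)\big)+\eta_l\sum_{j<k}\xi_{i,j},
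$$

gives $\delta\le sA+s\Lambda\delta+s\sigma/\sqrt K$. Since $s\Lambda\le\frac12$, it follows that $\delta\le2s(A+\sigma/\sqrt K)$. Hence, by convexity,

$$
\mathbb E\|\beta\|^2\le\Lambda^2\delta^2\le8\Lambda^2s^2\big(H^2+B^2\mathbb E\|h\|^2\big).
$$

Using $\|e\|^2\le2\|\beta\|^2+2\|\alpha\|^2/s^2$ and $16\Lambda^2s^2B^2\le\frac12$, we obtain

$$
\mathbb E\|e\|^2\le\tfrac12\mathbb E\|h\|^2+16\Lambda^2H^2s^2+18V^2/s^2.\tag{4}
$$

**Descent.** Apply Assumption 5.2 to (3), and then use $L\gamma\le\frac12$:

$$
\begin{aligned}
\mathbb E\big[F(x^{t+1})-F(x)\big]
&\le-\gamma\,\mathbb E\langle h,h+e\rangle+L\gamma^2\,\mathbb E\|h+e\|^2+L\gamma^2\,\mathbb E\|w\|^2\\
&\le-\frac\gamma2\mathbb E\|h\|^2+\frac\gamma2\mathbb E\|e\|^2+\frac{L\gamma^2\sigma^2}{Kn}.
\end{aligned}
$$

The second line uses the identity $\|h+e\|^2-2\langle h,h+e\rangle=\|e\|^2-\|h\|^2$. No independence between $e$ and $w$ is needed, so the attack may depend on the honest updates. Substituting (4) gives

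$$
\mathbb E\|\nabla F(x^t)\|^2\le\frac4\gamma\,\mathbb E\big[F(x^t)-F(x^{t+1})\big]+\frac{4L\gamma\sigma^2}{Kn}+32\Lambda^2H^2s^2+\frac{36V^2}{s^2}.
$$

Averaging over $t<T$ proves (1).

**Learning rates.** Reading a division by zero as $+\infty$, choose

$$
\gamma=\min\Big\{\frac1{2L},\sqrt{\frac{DKn}{L\sigma^2T}}\Big\},\qquad
s=\min\Big\{\frac1{6\Lambda B},\sqrt{\frac V{\Lambda H}}\Big\}.
$$

The first two terms of (1) then sum to at most $8LD/T+8\sigma\sqrt{LD/(TKn)}$. The last two sum to at most $68\Lambda HV+1296\Lambda^2B^2V^2$. If $V=0$, take instead any admissible $s$ with $\Lambda^2H^2s^2\le LD/T$. This proves (2), with $\eta_l=s/K$ and $\eta=\gamma/s$. ∎

### B.3 Counterexamples

*Proof of Proposition 3.* Let $x^0=0$ and $\psi(x)=\max\{1-\ell|x|,-1\}$. Define

$$
f_1'(x)=\psi(x)+p\quad(x\le0),\qquad f_2'(x)=\psi(x)-p\quad(x\ge0),
$$

and extend both to $\mathbb R$ by $f_1'+f_2'=2F'$. The definitions agree at $0$, and both derivatives are $(\ell+2)$-Lipschitz. At every point, one of them takes a value $a$ with $|a|\le p+1$, and the other equals $2F'-a$. The values of $G$ and $B$ follow from

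$$
\tfrac12\big(a^2+(2F'-a)^2\big)=F'^2+(F'-a)^2\le3F'^2+2(p+1)^2.
$$

Let the aggregator return the mean of its inputs if that mean exceeds $V$ in absolute value, and $0$ otherwise. Since $q=0$, we have $\varepsilon(v)\le V$ for all $v$.

From $0$, the first local step takes the clients to $-\eta_l(p+1)$ and $\eta_l(p-1)$. After the second step,

$$
\bar\Delta=-\frac{\eta_l}2\Big[2+\psi\big(\eta_l(p+1)\big)+\psi\big(\eta_l(p-1)\big)\Big].
$$

The bracket lies in $[0,4]$, and it vanishes when $\eta_l\ge2/(\ell(p-1))$. Thus $|\bar\Delta|\le V$ for every $\eta_l$. The aggregator returns $0$, so $x^t=0$ and $F'(x^t)=1$ for all $t$. ∎

*Proof of Proposition 4.* Take $n=K=1$, $q=0$ and exact aggregation, so that the algorithm is SGD with step $\gamma$. Put $\lambda=T^{-1/2}$ and

$$
F(u,z)=\frac\lambda2u^2+W(z),\qquad
W(z)=\begin{cases}1-z^2/2,&|z|\le1,\\(|z|-2)^2/2,&|z|\ge1.\end{cases}
$$

Write $x^t=(u_t,z_t)$ and start at $(T^{1/4},0)$. Then $L=\Lambda=B=1$, $G=V=0$ and $D=3/2$.

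The noise is zero except at the points $(u_0(1-\theta\lambda),0)$ with $\theta\ge\lambda$. At such a point it equals $(0,\pm\theta^{-1}(1+\theta)^{2-T})$, with a uniformly random sign. For large $T$ we have $(1+\lambda)^{T-2}\ge T$, so we may take $\sigma=\lambda$. The right side of (2) is then $\mathcal O(1/T)$.

If $\gamma<\lambda$, then $u_T\ge u_0(1-1/T)^T\ge u_0/4$. Hence $\|\nabla F(x^T)\|^2\ge\lambda^2u_T^2\ge1/(16\sqrt T)$.

If $\gamma\ge\lambda$, then $x^1$ is the noisy point with $\theta=\gamma$, so $|z_2|=(1+\gamma)^{2-T}$. Each remaining step is noiseless and multiplies $z$ by $1+\gamma$. Hence $|z_T|=1$ and $\|\nabla F(x^T)\|\ge1$. ∎

## C Random Reclustering

Lemma 1 uses the aggregator's guarantee on the unattacked inputs, as the hypothesis of [1] permits. If the guarantee is known only for the attack that occurs, nothing controls the losses of the Byzantine clients, and the objective must be the honest average. In this appendix, $F$, $\bar\Delta$ and Definition 5.1 therefore refer to the $n'=n-q\ge2$ honest clients. Let $S_r$ be the union of the uncorrupted clusters of partition $r$, and let $\bar\Delta_{S_r}$ be the mean update over $S_r$.

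**Proposition 5.** *Suppose that the partitions are uniform and are independent of each other, of the past and of the honest updates. Suppose that each has at least $b\ge1$ uncorrupted clusters, and that $\mathbb E\|\Delta_i-\bar\Delta\|^2\le\sigma_g^2$ for every honest $i$. Replace Assumption 5.3 by $\mathbb E\|g^r-\bar\Delta_{S_r}\|^2\le V^2$. Then (1) holds with $n'$ in place of $n$ and with the additional term $4Q/s^2$.*

*Proof.* Condition on the past and the honest updates, and put $u_i=\Delta_i-\bar\Delta$. Given $|S_r|=N$, symmetry makes $S_r$ a uniform $N$-subset of the honest clients. Since $\sum_iu_i=0$, the vector $\bar\Delta_{S_r}-\bar\Delta$ has mean zero. Expanding its square and using $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2$ gives the classical variance for sampling without replacement, which [1] also uses:

$$
\frac1{N^2}\Big(\frac N{n'}-\frac{N(N-1)}{n'(n'-1)}\Big)\sum_i\|u_i\|^2=\frac{n'-N}{N(n'-1)}\cdot\frac1{n'}\sum_i\|u_i\|^2.
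$$

This decreases in $N$, and $N\ge bm$. By independence of the partitions, $\zeta=\frac1R\sum_r(\bar\Delta_{S_r}-\bar\Delta)$ has conditional mean zero and satisfies

$$
\mathbb E\|\zeta\|^2\le\frac{\sigma_g^2\,(n'-bm)}{bm\,R(n'-1)}\le2Q.
$$

Now (3) holds with $\alpha=\frac1R\sum_r(g^r-\bar\Delta_{S_r})$ and with $w-\zeta/s$ in place of $w$. The new noise is still orthogonal to $h$ in expectation, and its second moment is at most $\sigma^2/(Kn')+2Q/s^2$. The rest of the proof of (1) is unchanged, and the additional term is $8L\gamma Q/s^2\le4Q/s^2$. ∎
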